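# Prior-Free Revenue Maximization in Cardinal Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cardinal auction, a bidder's value for a copy of a good depends on the number of copies issued, which is at most $m$. We compare the revenue of a seller who has no prior with OPT, the revenue of the optimal Bayesian auction for i.i.d. bidders. Bidders are risk neutral, truthfulness is in expectation over the auction's coins, and the seller may place unsold copies outside the auction. The coordinates of a bidder's type may be arbitrarily correlated. Let $h$ be the highest value.

(a) If each bidder has a private value and a private cap on the number of copies, then for every $\varepsilon>0$ a truthful prior-free auction earns $(1-\varepsilon)\mathrm{OPT}-\mathrm{poly}(1/\varepsilon)\,\mathbb E h$. The bound depends on neither $m$ nor the number of bidders. It extends to prefix constraints, deadlines and click-through rates.

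(b) If each bidder has an arbitrary private nonincreasing value curve, a truthful prior-free auction is within a factor $O(\log\log m)$ of OPT, up to an additive $\mathbb Eh$. This factor is tight.

Both guarantees also hold on every profile against the optimal envy-free revenue. Our auctions leave the number of copies uncertain until after the sale, and we give tight bounds on how much this can raise envy-free revenue.

## 1 Introduction

A seller can issue up to $m$ copies of a good to $n$ bidders, and a copy loses value as more are issued. She knows nothing about the bidders. How much can she earn? There are three obstacles:

- types are multidimensional, so Myerson's characterization does not apply;
- the number of copies is common to all winners, so it cannot be tailored to each of them;
- whatever she needs to know about demand must be learned from the bids.

Gupte, Krushevskaja and Muthukrishnan [GKM12] compared two auctions for this setting, VCG and the minimum pay auction, under complete information. They asked about Bayesian analysis, about configurations with click-through rates, and about bidders who have a separate value for each number of winners. We study all three for the revenue objective, and compare against the best of all auctions.

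## 2 Model

The seller has a finite list of *layouts*, which are disjoint finite sets of slots. Slot $\sigma$ has a *level* in $[m]=\{1,\dots,m\}$ and a click rate $c_\sigma\in[0,1]$. Every level occurs in some slot. The seller picks one layout and gives each bidder at most one of its slots. The remaining slots are filled outside the auction, for instance by house ads or complimentary copies. This ability is an addition to the model of [GKM12]. We do not require $m\le n$.

In the *cardinal layouts*, layout $j\in[m]$ has $j$ slots of level $j$ and click rate 1. We call $j$ its *size*.

Bidders are risk neutral and quasilinear, and a bidder without a slot has value 0. We consider three kinds of private type, one kind at a time.

- A *hard step* $(v,k)$ values slot $\sigma$ at $vc_\sigma$ if its level is at most the *cap* $k\in[m]$, and at $-\infty$ otherwise. These are the bidders of [GKM12].
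- A *soft step* is the same with $0$ in place of $-\infty$.
- A *curve*, defined for the cardinal layouts, is any sequence $v(1)\ge\dots\ge v(m)\ge0$ of values for winning at each size.

For a profile $\rho$, let $h$ be the largest $v_i$, or the largest $v_i(1)$ for curves.

**Motivating Scenarios.** The cardinal layouts describe limited editions, data licenses and the number of ads on a page. One layout with levels $1,\dots,m$ gives the prefix auctions of [AFM07]. Soft steps, with levels read as delivery days, give the FedEx problem [FGKK16] with many bidders and daily capacities.

### 2.1 Auctions

Fix a distribution $q$ over layouts, and let $q_\sigma$ be the probability of the layout containing $\sigma$. A *ticket* $\tau$ gives its holder slot $\sigma$ with probability $x_\sigma$, where $\sum_{\sigma\in Y}x_\sigma\le q_Y$ for each layout $Y$. Let $w_i(\tau)$ be its expected value to bidder $i$.

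For hard steps, a ticket also has a *label*, which is at least the level of every slot it uses. Only bidders whose cap reaches the label may hold it, and for the others we set $w_i(\tau)=0$. A ticket of value zero to its holder is always replaced by the empty ticket.

An *offer* consists of $q$ and a finite menu of tickets with list prices $p(\tau)\ge0$. The menu includes the empty ticket at price 0. A *population* is a list of bidders with nonnegative masses. In a profile, all masses are 1.

An *assignment* splits each bidder's mass among tickets so that, for every $\sigma$, the total of $x_\sigma$ is at most $q_\sigma$. Totals over a population are weighted by mass. An assignment for a profile can be carried out: draw $Y\sim q$ and apply the Birkhoff–von Neumann theorem to the doubly substochastic matrix $(x_{i\sigma}/q_Y)$.

For the cardinal layouts, let $x_j$ be the probability of winning at size $j$. The constraints become $x_j\le q_j$ for each ticket, with a total of at most $jq_j$ over the population.

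An assignment is *envy-free* if each bidder holds only tickets that maximize $w_i-p$. Let $\mathrm{EFO}(A)$ be the largest envy-free revenue from population $A$, over all offers. One ticket per bidder suffices: average her tickets and, for hard steps, label the result with her cap. So $\mathrm{EFO}(A)$ is the value of a linear program. Let $O_A$ be an offer attaining it.

**Example 2.1.** Take the hard steps $(6,6)$ and $(3,2)$, and five copies of $(1,6)$. VCG earns 0, and no single price at a single size earns more than 6. Now let the size be 2 or 6 with equal probability. Sell "always win" for $3.5$, "win at size 2" for $1.5$, and "win at size 6" for $0.5$. The three kinds of bidder buy these respective tickets without envy, and the revenue is $7.5$. $\Box$

**The ticket auction $T_\varepsilon$.**

1. This step is for hard steps only. With probability $\varepsilon$, pick a bidder and a slot uniformly at random. Use that slot's layout, give her the slot for free if its level is within her declared cap, and stop.
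2. Sample each bidder independently with probability $\varepsilon$. Population $\mu$ gives mass $1/\varepsilon$ to the sampled bidders. Population $\nu$ gives mass $1/(1-\varepsilon)$ to the others. All remaining masses are 0.
3. Compute $O_\mu$. Sampled bidders get nothing.
4. Using $O_\mu$, choose the assignment for $\nu$ that maximizes the total of $w-(1-\varepsilon)p$. Each unsampled bidder gets her mixture of tickets. She pays $1-\varepsilon$ times its list price, plus her Clarke payment: the loss she causes in the sum of $w-(1-\varepsilon)p$ over the other unsampled bidders.

The running time is polynomial in the size of the bids and of the list of slots.

**The single-price auction $S$** (for curves). Sample each bidder with probability $1/2$. Choose integer powers of two $j\in[m]$ and $r$ that maximize $jr$, subject to at least $j$ sampled bidders having $v(j)\ge r$. Use size $j$, and offer copies at price $r$ to the unsampled bidders in a fixed order while they last. If no such pair exists, sell nothing. This auction is truthful.

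#### 2.1.1 Analysis of Auctions

An auction is *truthful* if payments are nonnegative and, whatever the others bid, the true bid maximizes a bidder's expected utility and makes it nonnegative. We write $\mathrm{Rev}$ for revenue averaged over the auction's coins.

Suppose types are i.i.d. from $F$. Then $\mathrm{OPT}(F)$ is the supremum of expected revenue over Bayesian incentive compatible, interim individually rational auctions with nonnegative payments. These auctions know $F$ and may let the layout depend on all bids. We assume $\mathbb Eh<\infty$.

All constants in $O(\cdot)$ are absolute. We write $\log$ for $\log_2$, and bounds involving $\log\log m$ assume $m\ge16$.

### 2.2 Our Results

- *(Steps)* For hard or soft steps and any layouts, $T_\varepsilon$ earns $(1-O(\varepsilon))\mathrm{OPT}(F)-O(\varepsilon^{-7})\mathbb Eh$ for every $F$ (Theorem 4.1). So when the highest bidder is worth little next to the market, the seller loses little by giving up the prior and insisting on dominant strategies.

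- *(Curves)* A truthful prior-free auction satisfies $\mathrm{OPT}(F)\le O(\log\log m)(\mathbb E\,\mathrm{Rev}+\mathbb Eh)$ for every $F$. No truthful auction achieves $o(\log\log m)$ (Theorems 5.1 and 5.2).

- *(Worst case)* For the cardinal layouts, take as benchmark EFO of the profile without its highest bidder. The best competitive ratio is $\Theta(1)$ for steps and $\Theta(\log\log m)$ for curves (Corollary 5.3).

- *(Announcing the size)* For the cardinal layouts, the largest factor by which a random size raises envy-free revenue is $\Theta(\log\log m)$ for hard steps, $\Theta(\sqrt{\log m})$ for soft steps, and $\Theta(\log m/\log\log m)$ for curves (Theorem 6.1). Thus a single price at a single size cannot give the guarantees above.

### 2.3 Related Work

Cardinal bids were introduced in [Mut09]. The analysis in [GKM12] measures revenue against VCG, whose revenue can be zero. Salek and Kempe [SK08] give optimal auctions when the dependence on the number of winners is public and one number per bidder is private. Goel, Khani and Paes Leme [GKP15] approximate core revenue for single-parameter text and image bidders. Here the dependence on size is itself private.

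Random sampling is due to Goldberg et al. [GHK+06]. Its asymptotic optimality for single-parameter bidders was shown in [Seg03, BV03]. Balcan et al. [BBHM08] compete with a given class of pricings, with an error that depends on the complexity of the class.

The closest framework to ours is that of Devanur, Hartline and Yan [DHY15], which builds on [HR08]. They use envy-free revenue as a prior-free benchmark and obtain constant ratios for single-parameter bidders. We extend their benchmark and guarantee to private caps and curves. We know of no earlier prior-free guarantee against the unrestricted optimum for these bidders.

The single-buyer FedEx problem with a known prior is solved in [FGKK16], and ordered items are studied in [CRTT22]. For general correlated values, lotteries can earn unboundedly more than prices [BCKW15, HN19], and exponentially many samples may be needed [DHN14]. The last paper also exploits the fact that ordered values have small covers. Our lower bounds adapt the geometric value scales and hidden random types of these three papers.

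Two further ideas are borrowed. Discounting prices to make a menu robust is usually credited to Nisan; see [BBHM08] and, for learning, [BCD20]. Giving a bidder the outcome of a simulated bidder comes from Bayesian reductions such as [HKM11]. Our main addition is to certify revenue by the difference of two optimization values. Both values can be compared between populations simultaneously for all menus and all distributions over layouts.

## 3 Preliminary Observations

**Lemma 3.1.** *$T_\varepsilon$ is truthful.*

*Proof.* A sampled bidder gets nothing in Steps 2–4. For an unsampled bidder, Step 4 is VCG over a range that does not depend on her bid, with a seller's cost of $(1-\varepsilon)p$ per ticket. Removing her ticket preserves feasibility, so her Clarke payment is nonnegative. Her truthful utility is her marginal contribution, which is also nonnegative.

For hard steps, this argument covers every bid whose cap is at most the true cap, because she then receives only tickets she may hold. Understating the cap cannot help in Step 1. Overstating it gives $-\infty$ with positive probability there. $\Box$

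For an offer $O$, a population $A$ and $\alpha>0$, let $\Phi_\alpha(O,A)$ be the maximum total of $w-\alpha p$ over assignments. Define the *gap*
$$G(O,A)=\Phi_{1-\varepsilon}(O,A)-\Phi_1(O,A).$$

**Lemma 3.2.**

(a) *An assignment attaining $\Phi_{1-\varepsilon}(O,A)$ has total list price at least $G(O,A)/\varepsilon$.*

(b) *An assignment attaining $\Phi_\alpha(O,A)$ is envy-free at prices $\alpha p+\lambda\cdot x$ for some $\lambda\ge0$, and these surcharges total $\sum_\sigma\lambda_\sigma q_\sigma$. Hence $\mathrm{EFO}(A)\ge(1-\varepsilon)G(O,A)/\varepsilon$.*

(c) *$G(O_A,A)\ge\varepsilon\,\mathrm{EFO}(A)$.*

*Proof.* (a) If the total list price is $P$, the same assignment shows $\Phi_1\ge\Phi_{1-\varepsilon}-\varepsilon P$.

(b) Let $\lambda$ be optimal dual variables of the slot constraints, and apply complementary slackness. The last claim follows from (a).

(c) The envy-free assignment gives everyone a best ticket, so it attains $\Phi_1$. Its objective rises by $\varepsilon\,\mathrm{EFO}(A)$ when $\alpha$ falls to $1-\varepsilon$. $\Box$

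Step 1, the masses in $\nu$, and the discount each cost at most a factor $1-\varepsilon$. So (a) gives
$$\mathrm{Rev}(T_\varepsilon)\ge(1-\varepsilon)^3\,\mathbb E\,G(O_\mu,\nu)/\varepsilon.\tag{1}$$

Next we turn a Bayesian auction into an offer. Take an auction admissible for $\mathrm{OPT}(F)$, and symmetrize it by permuting the bidders at random. Let $R$ be its expected revenue, $W$ its expected welfare, and $q$ the distribution of its layout.

Give each bidder an independent uniform tag, so that atoms of $F$ can be split. Choose finitely many disjoint *cells* of tagged types, each of positive probability. Let $N_C$ be the number of bidders in cell $C$, and choose numbers $s_C\ge\mathbb EN_C$. Define a ticket $\tau_C$ by
$$x^C_\sigma=\frac1{s_C}\,\mathbb E\Big[\min\{1,s_C/N_C\}\;\mathbf 1\{\sigma\text{ goes to a bidder in }C\}\Big].$$
For soft steps, ignore slots above their recipient's cap. For hard steps, the label is the largest cap in $C$. The price $p_C$ is the expected total payment of $C$ divided by $s_C$. Call this offer $O$.

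**Lemma 3.3.** *Each $\tau_C$ is a ticket for $q$, and it is feasible to sell mass at most $s_C$ of every $\tau_C$. If $\mathbb E\,\Phi_{1-\varepsilon}(O,\rho)\ge W-(1-\varepsilon)R-\Lambda$, then*
$$\mathbb E\,\mathrm{EFO}(\rho)\ge(1-\varepsilon)(R-\Lambda/\varepsilon).$$

*Proof.* Cell $C$ receives at most $N_C$ slots, so $\sum_{\sigma\in Y}x^C_\sigma\le q_Y$. Each slot goes to at most one cell, so $\sum_Cs_Cx^C_\sigma\le q_\sigma$.

Let $u(t)\ge0$ be the interim utility of type $t$. She could report a random type from $C$. Scaling the resulting allocation and payment by $\mathbb EN_C/s_C\le1$ gives an allocation at least $x^C$ and the payment $p_C$. Therefore $w_t(\tau_C)-p_C\le u(t)$. For hard steps, this report is safe when her cap reaches the label, and the inequality is trivial otherwise.

Hence $\mathbb E\,\Phi_1(O,\rho)\le n\,\mathbb Eu=W-R$, and $\mathbb E\,G(O,\rho)\ge\varepsilon R-\Lambda$. Apply Lemma 3.2(b). $\Box$

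## 4 Revenue Analyses for Steps

**Theorem 4.1.** *For hard or soft steps, any layouts, and $0<\varepsilon\le1/4$:*

(a) *on every profile, $\mathrm{Rev}(T_\varepsilon)\ge(1-O(\varepsilon))\,\mathrm{EFO}(\rho)-O(\varepsilon^{-6})\,h$;*

(b) *for every $F$, $\mathbb E\,\mathrm{Rev}(T_\varepsilon)\ge(1-O(\varepsilon))\,\mathrm{OPT}(F)-O(\varepsilon^{-7})\,\mathbb Eh$.*

Write $w_i(\tau)=v_i\,g(k_i,\tau)$. The number of *usable clicks* $g(k,\tau)$ lies in $[0,1]$ and is nondecreasing in $k$. It is at most $|\tau|:=\sum_\sigma c_\sigma x_\sigma$.

**Lemma 4.1.** *In any assignment for $A$, the bidders of value at least $r>0$ get at most $2\,\mathrm{EFO}(A)/r$ usable clicks.*

*Proof.* Suppose they get $Q$ usable clicks. Restrict each of their tickets to the slots within its holder's cap, and price the resulting ticket $\tau'$ at $r|\tau'|/2$. Apply Lemma 3.2(b) to this offer with $\alpha=1$.

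If the holder of $\tau'$, of value $v\ge r$, now holds $\tau''$, then envy-freeness implies
$$(v-r/2)|\tau''|\ge(v-r/2)|\tau'|-\lambda\cdot x'.$$
Multiplying by $(r/2)/(v-r/2)\le1$ gives $p(\tau'')\ge r|\tau'|/2-\lambda\cdot x'$. The total of $\lambda\cdot x'$ is at most $\sum\lambda_\sigma q_\sigma$. So list prices and surcharges together bring in at least $rQ/2$. $\Box$

Given $H>0$, for integers $a\ge0$ put
$$V_a=H2^{-a},\qquad\delta_a=\frac{\varepsilon^2}{8(a+1)(a+2)},\qquad\text{so that }\sum_a\delta_a=\varepsilon^2/8.$$
*Scale* $a$ consists of the values in $(V_a/2,V_a]$. Split it into at most $1/\delta_a$ *buckets* of width at most $\delta_aV_a$. By Lemma 4.1, in any assignment for $A$,
$$V_a\cdot(\text{usable clicks of scale }a)\le4\,\mathrm{EFO}(A).\tag{2}$$

**Lemma 4.2.** *There is a random $Z\ge0$ with $\mathbb EZ=O(\varepsilon^{-5})h$ such that*
$$\Phi_\alpha(O,B)\ge\Phi_\alpha(O,A)-\varepsilon^2\,\mathrm{EFO}(A)-Z$$
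*simultaneously for all $O$ and $\alpha$, whenever one of $A,B$ is $\rho$ and the other is $\mu$ or $\nu$.*

*Proof.* Take $H=h$. We treat $\mu$; the argument for $\nu$ is the same, and the two errors are added. The masses are i.i.d. with mean 1 and variance at most $1/\varepsilon$.

Sort a bucket of scale $a$ by decreasing cap. Let $S_r$ be the $\mu$-mass of its first $r$ bidders, and let $z=\max_{r\ge0}(|S_r-r|-\delta_ar)$. Kingman's inequality [Kin62] says that a random walk from 0 with i.i.d. increments of mean $-\delta<0$ and variance $s^2$ has expected maximum at most $s^2/(2\delta)$. Applying it to both signs gives $\mathbb Ez\le1/(\varepsilon\delta_a)$. For either order of the two populations, every prefix of the bucket satisfies
$$B\text{-mass}\ \ge\ (1-\delta_a)\,(A\text{-mass})-z.$$

Take an optimal assignment for $A$. In this bucket, discard a $\delta_a$ fraction of every holding, and then the first $z$ units of what remains. By the prefix inequality, the rest can be passed in order to the bidders of $B$, each ticket going to a bidder whose cap is at least as large. No slot's load increases.

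The discarded fraction and the change in values each cost at most $\delta_aV_a$ per usable click. The $z$ units cost at most $V_az$. By (2), the total loss is at most $8\sum_a\delta_a\,\mathrm{EFO}(A)+Z$, where $Z$ is the sum of $V_az$ over the buckets. Finally,
$$\mathbb EZ\le\sum_aV_a/(\varepsilon\delta_a^2)=O(\varepsilon^{-5})h.\qquad\Box$$

*Proof of Theorem 4.1.* (a) Write $E_A=\mathrm{EFO}(A)$. For the pairs in Lemma 4.2, using both directions gives
$$G(O,B)\ge G(O,A)-\varepsilon^2(E_A+E_B)-2Z.\tag{3}$$
With $O=O_A$, Lemma 3.2(b,c) yields $(1+\varepsilon)E_B\ge(1-2\varepsilon)E_A-2Z/\varepsilon$. This holds in both orders, so $E_\mu$ and $E_\nu$ are within $O(\varepsilon E_\rho+Z/\varepsilon)$ of $E_\rho$.

Now apply (3) to $O_\mu$, from $\mu$ to $\rho$ and then from $\rho$ to $\nu$:
$$G(O_\mu,\nu)\ge\varepsilon E_\mu-\varepsilon^2(E_\mu+2E_\rho+E_\nu)-4Z\ge\varepsilon(1-O(\varepsilon))E_\rho-O(Z).$$
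Inequality (1) gives the claim.

(b) We use Lemma 3.3, with the buckets for $H=2\,\mathbb Eh$. With probability at least $1/2$, all of a bidder's rivals have value at most $H$. So the bidders above $H$ have total expected value at most $2\,\mathbb Eh=H$. The scales beyond $\lceil\log n\rceil$ have total value at most $H$. Ignore both groups.

Fix a remaining bucket, with lower endpoint $v^-$, and write $\delta=\delta_a$ and $V=V_a$. Order its tagged types by decreasing cap. Cut them into consecutive cells $0,1,\dots$ with expected counts $s_j=\delta^{-2}(1+\delta)^j$. The last cell may have expected count below its $s_j$. Let $y_j$ be the expected usable clicks of cell $j$ in the Bayesian auction.

First we bound the clicks lost in forming $\tau_j$. The realized clicks of cell $j$ are at most $N_j$, and $(1-s_j/N_j)^+\le\delta+(1-\delta-s_j/N_j)^+$. Hence
$$0\le y_j-s_j|\tau_j|\le\delta y_j+\mathbb E\big(N_j-(1+\delta)s_j\big)^+\le\delta y_j+\frac4{\delta^3s_j}.$$
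The last step uses $(t-b)^+\le t^4/b^3$ and the binomial bound $\mathbb E(N_j-\mathbb EN_j)^4\le4s_j^2$.

For $j\ge1$, the bidders of cell $j-1$ may hold $\tau_j$ and can use all its clicks. If $v^-|\tau_j|\ge(1-\varepsilon)p_j$, assign them mass $\min\{N_{j-1},s_j\}$ of it. The expectation of this mass is at least $s_{j-1}-\sqrt{s_{j-1}}\ge(1-2\delta)s_j$. In either case, the expected contribution to $\Phi_{1-\varepsilon}$ is at least
$$s_jv^-|\tau_j|-(1-\varepsilon)s_jp_j-2\delta Vy_j.$$

Cell $j$ has welfare at most $(v^-+\delta V)y_j$, and cell 0 has welfare at most $V\delta^{-2}$. Also $\sum_{j\ge1}4/(\delta^3s_j)\le4\delta^{-2}$. So the bucket contributes at least its welfare, minus $1-\varepsilon$ times its payments, minus
$$4\delta V\sum_jy_j+5V\delta^{-2}.$$

Each realized outcome of the Bayesian auction is an assignment for $\rho$, so (2) applies to it. Summing over buckets, Lemma 3.3 holds with
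$$\Lambda=2H+2\varepsilon^2\,\mathbb E\,\mathrm{EFO}(\rho)+5\sum_aV_a\delta_a^{-3}=2\varepsilon^2\,\mathbb E\,\mathrm{EFO}(\rho)+O(\varepsilon^{-6})\,\mathbb Eh.$$
Thus $\mathbb E\,\mathrm{EFO}(\rho)\ge(1-O(\varepsilon))\,\mathrm{OPT}(F)-O(\varepsilon^{-7})\,\mathbb Eh$. Combine this with (a). $\Box$

## 5 Revenue Analyses for Curves

**Theorem 5.1.** *For curves, the auction that runs $T_{1/2}$ or $S$ with equal probability is truthful. On every profile, and for every $F$,*
$$\mathrm{EFO}(\rho)\le O(\log\log m)\,(\mathrm{Rev}+h),\qquad\mathrm{OPT}(F)\le O(\log\log m)\,(\mathbb E\,\mathrm{Rev}+\mathbb Eh).$$

Let $U=U(\rho)$ be the best single-price revenue. This is the largest $jr$ such that $j\in[m]$ and at least $j$ bidders have $v(j)\ge r$. Note that $h\le U\le nh$. We show that $S$ earns $\Omega(U)-O(h)$, and that $T_{1/2}$ earns a constant fraction of either benchmark up to an error of $O(U\log\log m)$.

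**Lemma 5.1.** *$\mathrm{Rev}(S)\ge U/128-8h$.*

*Proof.* We may assume $U\ge1024h>0$. Call a pair $(j,r)$ of powers of two *relevant* if $jr>U/16$ and the set $\{i:v_i(j)\ge r\}$ has at least $j$ members. A relevant pair has $jr\le U$ and $j>U/(16h)$. In particular, each $j$ has at most four relevant prices.

By Chebyshev's inequality, one side of the random split gets less than a quarter of such a set with probability at most $4/j$. These probabilities sum to at most $512h/U\le1/2$.

Suppose this happens for no relevant pair. Rounding the optimal pair down gives a relevant pair $(j_0,r_0)$ with $j_0r_0>U/4$ and $j_0\ge4$. The sample then supports $(j_0/4,r_0)$, so the chosen pair $(j,r)$ is relevant. At least $j/4$ copies are sold, for revenue at least $U/64$. $\Box$

Fix $M>0$. The *class* of a curve $v$ is the least $a\ge0$ with $2^a\le m$ and $v(2^a)>M2^{-a}$, if one exists. From now on $V_a=2M2^{-a}$. Put $\tilde v=\min\{v,V_a\}$ for a curve of class $a\ge1$, and $\tilde v=0$ for a curve without a class. If $M\ge U$, then class $a$ has fewer than $2^a$ bidders. In particular, class 0 is then empty.

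**Lemma 5.2.**

(a) *Outside class 0, $0\le v(j)-\tilde v(j)\le2M/j$. So replacing these curves by $\tilde v$ lowers the welfare of any assignment by at most $2M$.*

(b) *For any $q$ and integer $L\ge1$, there are sizes $j_1\le\dots\le j_L$ with the following property. The vectors $(\lfloor Lf(j_b)/V\rfloor)_{b\le L}$ divide the curves $f\le V$ into at most $4^L$ cells, and the upper and lower envelopes $f^+,f^-$ of each cell satisfy*
$$\sum_jq_j\big(f^+(j)-f^-(j)\big)\le2V/L.$$

*Proof.* (a) Suppose $v$ has no class, or has class $a$ and $j<2^a$. Then $v(j)\le v(2^{\lfloor\log j\rfloor})\le2M/j$. If instead $j\ge2^a$, then $v(j)\le v(2^{a-1})\le V_a$, so nothing changes. The total loss is at most $\sum_j(2M/j)\,jq_j=2M$.

(b) Let $j_b$ be the least $j$ with $q_1+\dots+q_j\ge b/L$, and let $j_0=0$. A cell is described by a nonincreasing sequence $n_1,\dots,n_L$ in $\{0,\dots,L\}$, and there are $\binom{2L}L\le4^L$ of these. Put $n_0=L$.

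At $j_b$, the envelopes differ by at most $V/L$. Strictly between $j_{b-1}$ and $j_b$, they differ by at most $(n_{b-1}-n_b+1)V/L$, and these sizes have probability at most $1/L$. Sizes above $j_L$ have probability 0. Summing gives the bound. $\Box$

For class $a$ we apply (b) to the curves $\tilde v$, with $V=V_a$ and $L_a=\lceil a/4\rceil$. All errors will be bounded by
$$\sum_{1\le a\le\log m}V_a\Big(\frac{2^a}{L_a}+2^{3a/4}\Big)=O(M)\sum_{1\le a\le\log m}\frac1a=O(M\log\log m).\tag{4}$$

*Proof of Theorem 5.1.* **A fixed profile.** Take $M=U$; the case $U=0$ is trivial. The masses in $\mu$ and $\nu$ are $1+\xi_i$ and $1-\xi_i$, for independent uniform signs $\xi_i$. Define
$$D_a=\max_q\ \sum_{\text{cells }C\text{ of class }a}\Big|\sum_{i\in C}\xi_i\Big|.$$

Write $L=L_a$. The vector $(\lfloor L\tilde v_i(j)/V_a\rfloor)_i$, indexed by the bidders of class $a$, is coordinatewise nonincreasing in $j$. It therefore takes at most $2^aL+1$ values. So, as $q$ varies, at most $(2^aL+1)^L$ partitions of the class arise.

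Hence $D_a$ is a maximum of at most $K=2^{4^L}(2^aL+1)^L$ signed sums of fewer than $2^a$ independent signs. The standard subgaussian maximal inequality gives
$$\mathbb ED_a\le\sqrt{2\cdot2^a\ln K}=O(2^{3a/4}).$$

Now take any offer and the cells for its $q$. To move an assignment between $\rho$ and $B\in\{\mu,\nu\}$, in either direction, replace each $v$ by $\tilde v$. Then match as much mass as possible within each cell, and discard the other holdings.

In class $a$, the matched mass is at most $2^a$. It loses at most $2V_a/L_a$ per unit, because $x_j\le q_j$. The unmatched mass is at most $D_a$, and loses at most $V_a$ per unit. Therefore, for all $O$ and $\alpha$,
$$|\Phi_\alpha(O,B)-\Phi_\alpha(O,\rho)|\le Z:=2U+\sum_aV_a\big(2^{a+1}/L_a+D_a\big).$$
By (4), $\mathbb EZ=O(U\log\log m)$.

Lemma 3.2 with $\varepsilon=1/2$ now gives
$$\mathrm{EFO}(\mu)\ge G(O_\rho,\mu)\ge\tfrac12\mathrm{EFO}(\rho)-2Z,\qquad G(O_\mu,\nu)\ge\tfrac12\mathrm{EFO}(\mu)-4Z.$$
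By (1), $\mathrm{Rev}(T_{1/2})\ge\mathrm{EFO}(\rho)/16-O(U\log\log m)$. Lemma 5.1 completes the first claim.

**The Bayesian optimum.** Take $M=4\,\mathbb EU$, so that $\Pr[U>M]\le1/4$. A binomial variable whose mean is at least an integer $j$ is at least $j$ with probability at least $1/2$ [KB80]. So class $a$ has expected count below $2^a$. All of a bidder's rivals have $v(1)\le M$ with probability at least $3/4$. So class 0 has total expected value at most $\frac43\mathbb Eh\le M$.

Apply Lemma 3.3 with $s_C=\mathbb EN_C$, using the cells of the classes $a\ge1$ for the Bayesian auction's $q$. Let $V_C=V_a$ for a cell of class $a$. By Lemma 5.2(a) and the definition of $x^C$,
$$W\le3M+\sum_C\Big(s_C\langle f_C^+,x^C\rangle+V_C\,\mathbb E(N_C-s_C)^+\Big).$$

Whenever $\langle f_C^-,x^C\rangle\ge p_C/2$, assign mass $\min\{N_C,s_C\}$ of $\tau_C$ to the bidders in $C$. This gives
$$\mathbb E\,\Phi_{1/2}(O,\rho)\ge\sum_C\Big(s_C\langle f_C^-,x^C\rangle-V_C\,\mathbb E(s_C-N_C)^+\Big)-R/2.$$

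Within class $a$, we have $\langle f_C^+-f_C^-,x^C\rangle\le2V_a/L_a$ and
$$\sum_C\mathbb E|N_C-s_C|\le\sum_C\sqrt{s_C}\le\sqrt{4^{L_a}2^a}=O(2^{3a/4}).$$
By (4), we may take $\Lambda=O(M\log\log m)$. Thus
$$\mathrm{OPT}(F)\le2\,\mathbb E\,\mathrm{EFO}(\rho)+O(\log\log m)\,\mathbb EU.$$
The first claim and Lemma 5.1 finish the proof. $\Box$

**Tightness.** The harmonic sum in (4) cannot be avoided.

**Theorem 5.2.** *For every sufficiently large $m$ there is an $n\le m$ with the following property. For every truthful auction for $n$ curves, there is a distribution $F$ with $\mathrm{OPT}(F)=\Omega(\log\log m)$, $h\le1$ and $\mathbb E\,\mathrm{Rev}\le4$.*

*Proof.* Let $A=\lfloor\frac12\log m\rfloor$ and $a_0=\lceil\sqrt A\rceil$. There is a *group* for each $a$ with $a_0\le a\le A$. Let $n=\sum_a2^a$. Group $a$ has *resolution* $T_a=512\cdot2^{\lfloor\log a\rfloor}$.

We use the sizes $n+1,\dots,n+2T_A$, which are at most $m$. At resolution $T$, divide them into $T$ equal consecutive blocks, each with a left and a right half. For $d\subseteq[T]$, define $f_d$ on block $b$ to be $1-b/T$, plus $1/T$ on the left half if $b\in d$. Extend $f_d$ by 1 on smaller sizes and by 0 on larger sizes.

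This curve is nonincreasing. It is everywhere within $1/T$ of the curve $f_*(n+z)=1-z/(2T_A)$, extended in the same way.

Under $F_0$, a bidder is in group $a$ with probability $2^a/n$, and then has the curve $2^{-a}f_d$ for a uniform $d\subseteq[T_a]$. Let $D$ consist of a list of $8^a$ independent uniform subsets of $[T_a]$ for each $a$. The distribution $F_D$ is like $F_0$, except that $d$ is taken from a uniform position in the group's list.

*A seller who knows $D$ earns $\Omega(\log A)$.* Call $D$ *good* if $|d\setminus d'|\ge T/8$ for every two distinct list positions of the same resolution $T$. At resolution $T=512\cdot2^b$ there are at most $4096^{2^b}$ ordered pairs. By Hoeffding's inequality, each fails with probability at most $e^{-T/32}=e^{-16\cdot2^b}$. So $D$ is good with probability $1-o(1)$.

Fix a good $D$, and let $q$ be uniform on our sizes. For each listed $d$, create a ticket that wins on the left halves of the blocks in $d$ and on the right halves of the other blocks. Up to a common nonnegative additive term, a curve $f_d$ of resolution $T$ has value

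- $|d|/(2T^2)$ for its own ticket;
- $|d\cap d'|/(2T^2)$ for the ticket of $d'$ at the same resolution;
- $|d|/(4T^2)$ for any ticket of higher resolution, since such a ticket wins on exactly half of each half block.

So $f_d$ values its own ticket at least $1/(32T)$ above each of these others, and above the empty ticket.

Price the tickets of group $a$ at $2^{-a}/(32T_a)$. These prices decrease in $a$. Every bidder of group $a$ has a best ticket that belongs to a group $a'\le a$, so she pays at least her own group's price. All sizes used exceed $n$, so the menu can be posted to everyone. Its expected revenue is at least
$$\sum_{a=a_0}^A\frac1{32T_a}=\Omega(\log A).$$

*Every truthful auction earns less than 3 under $F_0$.* Fix a bidder. Consider the interim allocations and payments $(x,p)$ available to her, together with $(0,0)$. Put
$$\psi_a(f)=\sup_{(x,p)}\big(\langle f,x\rangle-2^ap\big).$$
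On curves $f\le1$, this function takes values in $[0,1]$ and is 1-Lipschitz in the maximum norm.

The truthful outcome of type $2^{-a}f$ attains $\psi_a(f)$. Its payment therefore satisfies $2^{a-1}p\le\psi_{a-1}(f)-\psi_a(f)$. So her expected payment is at most
$$\frac2n\sum_a\mathbb E_{d\subseteq[T_a]}\big[\psi_{a-1}(f_d)-\psi_a(f_d)\big].$$
The terms of each resolution $T$ telescope. Replacing $f_d$ by $f_*$ in the two surviving terms costs at most $2/T$, and then the whole sum telescopes. The revenue from all bidders is at most $2(1+\sum_T2/T)<3$.

*The bids do not reveal $D$.* For random $D$, couple the profiles from $F_D$ and $F_0$ so that they agree unless two bidders draw the same list position. That event has probability at most $\sum_a4^a/(2\cdot8^a)\le2^{-a_0}$.

On any profile, $\mathrm{Rev}$ is at most $\sum_iv_i(1)$, whose second moment is at most $A^2+1$. By Cauchy–Schwarz, the revenue under $F_D$, averaged over $D$, is at most $3+o(1)$. Hence it is at most 4 for some good $D$. $\Box$

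Let $\mathrm{EFO}^-(\rho)$ be EFO of $\rho$ without its highest bidder, with ties broken by index. An auction is *$\beta$-competitive* if $\mathrm{Rev}\ge\mathrm{EFO}^-(\rho)/\beta$ on every profile.

**Corollary 5.3.** *For the cardinal layouts, the best competitive ratio of a truthful auction is $\Theta(1)$ for hard or soft steps and $\Theta(\log\log m)$ for curves.*

*Proof.* Modify $T_\varepsilon$ and $S$ to ignore the highest sampled bidder. They remain truthful. For steps, fix a sufficiently small constant $\varepsilon$.

With constant probability the highest bidder overall is sampled. The revenue is then that of the original auction on the remaining profile. A second-price auction for a single copy earns the $h$ of that profile. Mixing it in removes the additive terms of Theorems 4.1(a) and 5.1.

For the lower bound, the menu in Theorem 5.2 shows that $\mathbb E\,\mathrm{EFO}^-=\Omega(\log\log m)$ under $F_D$. $\Box$

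Running VCG with probability $1/2$ preserves these ratios up to a factor of 2, and also guarantees half of the optimal efficiency.

## 6 Contrasts with an Announced Size

For the cardinal layouts, let $\mathrm{FIX}(\rho)$ be the best envy-free revenue when $q$ is a point mass. Lotteries over who wins are still allowed. We have $\mathrm{FIX}\ge U$.

**Theorem 6.1.** *The supremum of $\mathrm{EFO}(\rho)/\mathrm{FIX}(\rho)$ over nonzero profiles is $\Theta(\log\log m)$ for hard steps, $\Theta(\sqrt{\log m})$ for soft steps, and $\Theta(\log m/\log\log m)$ for curves.*

*Proof.* Put $M=\mathrm{FIX}(\rho)$. Take an optimal envy-free outcome with one ticket per bidder, at prices $p_i$.

We use the following *discount rule*. Suppose bidder $i$'s value for every ticket weakly falls, and her value for her own ticket falls by $\Delta_i$. Offer her any part of the menu that contains her own ticket, at half price. Then she chooses a ticket of list price at least $p_i-2\Delta_i$. This follows by adding her old and new optimality inequalities.

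**Hard steps.** Let $I_i=\{j:M/v_i<j\le k_i\}$. The bidders whose $I_i$ contains no power of two have $v_i\le2M/j$ at every size $j\le k_i$, so they pay at most $2M$ in total. Restrict each other bidder's ticket to $I_i$. The resulting losses $\Delta_i$ sum to at most $\sum_j(M/j)\,jq_j=M$.

We group intervals by dyadic midpoints, as in highway pricing [BB07]. The exponents $c$ with $2^c\in I_i$ form an interval of positive integers. Put $i$ in the group of the exponent $c$ that is divisible by the highest power of two, say $2^e$. Then $I_i$ lies in the open interval $(2^{c-2^e},2^{c+2^e})$. Let $Q_c$ be the $q$-probability of this interval. For fixed $e$ the intervals are disjoint, so $\sum_cQ_c\le1+\log\log m$.

If $Q_c>0$, announce size $2^c$. For each member $i$ of group $c$, let $y_i\le Q_c$ be the winning probability of her restricted ticket. Offer a ticket with winning probability $y_i/Q_c$, label $k_i$, and price $(p_i/2+M2^{-c}y_i)/Q_c$.

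Only bidders with $v>M2^{-c}$ and $k\ge2^c$ can gain from buying. There are fewer than $2^c$ of them, so everyone can have a best ticket. The revenue is therefore at most $M$. Apply the discount rule, counting the surcharge $M2^{-c}y$ as lost value. It gives
$$\sum_{i\in\text{group }c}p_i\le4MQ_c+2\sum_{i\in\text{group }c}\Delta_i.$$
This also holds when $Q_c=0$, since then $p_i\le\Delta_i$. Summing over $c$ gives $O(M\log\log m)$.

For the lower bound, number the nodes of a complete binary tree of depth $D$ in preorder, starting at 1. Leaf $z$ corresponds to size $2\cdot4^z$, and $q$ is uniform on the leaves. We can take $D=\log\log m-O(1)$.

Node $t$ has $4^t$ bidders of value $4^{-t}$. Their cap $k_t$ is the largest size of a leaf in the subtree of $t$. Their ticket wins at exactly the leaves of that subtree, and costs half its value to them. The loads are feasible, because $\sum_{t\le z}4^t<2\cdot4^z$.

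This outcome is envy-free. To a bidder at $t$, the ticket of an earlier node costs more than it is worth. The ticket of a proper descendant is worth at most half of her own. All other tickets have labels above her cap. The revenue is $(D+1)/2$.

At a fixed size $j$, the bidders of value at most $2/j$ pay at most 2. The other possible winners satisfy $2\cdot4^t<j\le k_t$, so their nodes lie on one path from the root. Each of them may hold the ticket of the next such node.

Average the tickets within each node. Let $y_b$ and $r_b$ be the winning probability and total payment of the $b$th such node, both taken as 0 after the last. Envy-freeness gives $r_b\le r_{b+1}/4+y_b-y_{b+1}$. Hence $\sum_br_b\le4/3$, and $\mathrm{FIX}\le10/3$.

**Soft steps and curves: upper bounds.** Replace $v$ by $\tilde v$ and halve the prices. By Lemma 5.2(a) and the discount rule, the total list price falls by at most $4M$. For curves $f\le1$, define
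$$\psi_a(f)=\max_{\text{menu}}\Big(\langle f,x\rangle-\frac p{2V_a}\Big),\qquad d_a=\psi_{a-1}-\psi_{a+1}.$$
Then $d_a\ge0$ and $\sum_{a\ge1}d_a\le2$.

For a bidder of class $a$, write $\tilde v=\theta V_af$ with $\theta\in[1/2,1]$. Here $f=\mathbf 1_{[k]}$ for a soft step, and $\theta=1$ for a general curve. Her choice $(x,p)$ maximizes $\langle f,x\rangle-p/(2\theta V_a)$. This maximum is at least $\psi_{a+1}(f)$ and at most $\psi_{a-1}(f)-p/(4V_a)$. So $p\le4V_ad_a(f)$. Since class $a$ has fewer than $2^a$ bidders,
$$\mathrm{EFO}(\rho)\le4M+8M\sum_{1\le a\le\log m}\max_fd_a(f).$$

For curves, $d_a$ varies by at most $4/L$ on each cell of Lemma 5.2(b) with $V=1$. Choosing one representative per cell bounds the sum by $4(\log m)/L+2\cdot4^L$. Take $L=\lceil\frac14\log\log m\rceil$.

For soft steps, write $d_a(k)=d_a(\mathbf 1_{[k]})$. Then $d_a(0)=0$ and $|d_a(k)-d_a(k-1)|\le q_k$. Telescoping the squares gives $d_a(k)^2\le2\sum_jq_jd_a(j)$. Hence $\sum_a\max_kd_a(k)^2\le4$, and Cauchy–Schwarz bounds the sum by $2\sqrt{\log m}$.

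**Soft steps and curves: lower bounds.** Take groups $a=1,\dots,A$, with $A=\Theta(\log m)$ and $A\le\frac12\log m$. Group $a$ has $2^a$ identical bidders with values at most $2^{-a}$. Our tickets use only sizes above $n$.

At a fixed size $j$ the bidders are single-parameter. Envy-free revenue is then at most $\max_rr\,|\{i:v_i(j)\ge r\}|$, by [DHY15, Lemma 3.2 of the arXiv version]. So $\mathrm{FIX}\le2$.

Suppose each group $a$ has a ticket that it values at least $\gamma2^{-a}$ above the empty ticket and above the tickets of all later groups. Then the prices $\gamma2^{-a}$ earn at least $\gamma A$, as in Theorem 5.2.

For curves, use the construction of Theorem 5.2 with one random subset per group and a common resolution $T=O(\log A)$ such that $A^2e^{-T/32}<1$. This gives $\gamma=1/(32T)$.

For soft steps, let $A=T^2$ and let $q$ be uniform on $n+1,\dots,n+2T$. Transform $X_1=\{1,\dots,T\}$ into $X_{A+1}=\{T+1,\dots,2T\}$ in $A$ moves, where move $a$ shifts one element from $z_a$ to the vacant place $z_a+1$. Group $a$ has type $(2^{-a},n+z_a)$, and its ticket wins at the sizes $n+X_a$. Every later set has fewer elements in $[z_a]$ than $X_a$ does. So $\gamma=1/(2T)$. $\Box$

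## 7 Concluding Remarks and Future Directions

With the step bids of [GKM12], a seller who has no prior can earn nearly the Bayesian optimum for i.i.d. bidders, provided the highest value is small compared with that optimum. With arbitrary nonincreasing curves, lacking the prior costs a factor of $\Theta(\log\log m)$ in the worst case. In both settings, announcing the number of copies can reduce envy-free revenue by an unbounded factor.

Several questions remain. We have not optimized the powers of $\varepsilon$. We do not know whether curves with a bounded number of steps admit a guarantee like Theorem 4.1. Our auctions rely on risk neutrality and on the ability to fill unsold slots, and it would be useful to know what survives without these. Values that depend on the identities of the other winners are not covered by our arguments.
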